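\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pe}{\mathcal{P}_\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymmetry as Computation: How Many Users Does It Take\\ to Learn Preferences from Comparison Mode?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the comparison mode of a large language model (LLM), ordinary users label pairs of responses, and many of them click at random. Cai and Li proposed to draw the two responses from models of different strength and to judge each user by how often the stronger model is picked. This filter never reads the responses. We determine what the asymmetry buys, and whether a learner that reads the responses can do better. Let the reward be linear in $d$ features, let a polynomially small fraction $q$ of users be attentive, and let each user give $n\le c\log(1/q)$ labels. Write $\delta$ for the mean preference margin between the two models and $\kappa$ for the mean squared margin. Up to factors $d^{o(1)}$, learning the reward takes $d\,q^{-2}(1+\kappa)^{-n}$ users with unlimited computation. In polynomial time it takes $d\,q^{-2}(1+\delta^2)^{-n}$ users, assuming that learning parity with noise is sub-exponentially hard. Thus asymmetry is a purely computational resource, and weighting users by their votes is optimal among efficient methods. The reduction also gives a nearly quadratic statistical--computational gap in the classical Dawid--Skene model of crowdsourcing. For longer annotation histories, we prove the same optimality unconditionally against statistical query algorithms.
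\end{abstract}

\section{Introduction}

The alignment of LLMs consumes pairwise preference labels, and the largest potential source of such labels is the users themselves. Their labels come without quality control. The platform cannot choose the prompts, insert questions with known answers, or ask for a second opinion. \citet{cai2025} found a substitute. If the two responses come from a stronger model A and a weaker model B, attentive users pick A more than half of the time and casual users do not. The votes of a user for A therefore give a posterior distribution for that user's attentiveness, which can be used to filter the data.

Cai and Li study the estimation of the attentiveness distribution when every user gives many labels, and they evaluate the downstream benefit by experiments. The question behind their proposal remains: how many users are needed to learn the \emph{reward}, and how does this number depend on the gap between the two models? They also suggest that using the prompts and responses might improve the inference. There is a good reason to expect so. A learner that knew the reward could check every label against it, so that each comparison would act as a test question. One might hope to reach this state by alternating between fitting the reward and scoring the users, with no asymmetry at all.

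We show that this hope is correct statistically and false computationally.

\begin{itemize}
\item We determine the number of users needed, with and without a polynomial time limit, when annotation histories are short (Theorem \ref{thm:main}). Both answers are values of one function of the attentiveness distribution. With unlimited computation, the gap between the models is irrelevant. In polynomial time, it is the only thing that improves on pooling all labels.
\item The lower bound holds against all polynomial-time learners. It follows from a reduction that turns one noisy parity equation into the whole history of one user. To our knowledge, it also gives the first statistical--computational gap for the Dawid--Skene model that rests on a standard hardness assumption (Corollary \ref{cor:ds}).
\item For long histories, we prove the matching bound against statistical query algorithms (Theorem \ref{thm:sq}). For general preference classes, we show that asymmetry can reduce the number of labels needed from each user exponentially (Theorem \ref{thm:general}).
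\end{itemize}

Appendix \ref{sec:related} reviews earlier work and the ideas that we borrow. All proofs are in Appendix \ref{sec:proofs}.

\section{Reward Modeling and User Complexity}

\subsection{Reward Modeling}

We summarize a comparison by a vector $x\in\mathbb{R}^d$ with $\|x\|\le1$: the features of model A's response minus those of model B's response. Preferences follow the Bradley--Terry model with a linear reward, so A is preferred with probability $p(x)=1/(1+e^{-\ip{\theta}{x}})$. It is convenient to work with the \emph{margin}
\[
f_\theta(x)=2p(x)-1=\tanh(\ip{\theta}{x}/2).
\]
The unknown parameter satisfies $\|\theta\|\le R\sqrt d$ for a constant $R$. With isotropic features, this is the scaling in which reward differences are of order one.

\subsection{User Behavioral Model}

We use the behavioral model of \citet{cai2025}, with labels in $\{\pm1\}$. There are $m$ i.i.d.\ users. User $j$ has a distribution $P_j$ of comparisons and, independently of $P_j$, an attentiveness level $\eta_j\sim\Pe$ in $[0,1]$. The user draws $x^{(j)}_1,\dots,x^{(j)}_n$ i.i.d.\ from $P_j$ and labels them independently, with
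\begin{equation}\label{eq:model}
\E\big[z^{(j)}_i\mid x^{(j)}_i,\eta_j\big]=\eta_j f_\theta\big(x^{(j)}_i\big).
\end{equation}
The label $+1$ is a vote for A. We assume $\E\eta>0$, and we drop the index $j$ when discussing one user.

\begin{assumption}\label{ass:moments}
There are constants $\delta$ and $\kappa$ with $\delta^2<\kappa<1$ such that $\E_{P_j}f_\theta=\delta$ and $\E_{P_j}f_\theta^2=\kappa$ for every user.
\end{assumption}

The first condition is the common win rate $\mu=(1+\delta)/2$ assumed by Cai and Li. We call $\delta$ the \emph{asymmetry}; it vanishes when the two models coincide. The number $\kappa$ measures how decisive a typical comparison is. It can be close to $1$ even when $\delta=0$. We put $\sigma^2=\kappa-\delta^2$.

An \emph{instance} consists of $\theta$ and a law for $P_j$ that satisfy Assumption \ref{ass:moments}. The learner knows $(\Pe,\delta,\kappa,R)$, sees the labeled comparisons grouped by user, and outputs a predictor $g$ with values in $[-1,1]$. Its \emph{risk} is
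\[
\E\big(g(x)-f_\theta(x)\big)^2,
\]
where the expectation is over the data and a comparison $x$ of a new user. A learner \emph{achieves risk $\varepsilon$} if its risk is at most $\varepsilon$ on every instance. The constant predictor $g=\delta$ has risk $\sigma^2$, so the task is nontrivial when $\varepsilon<\sigma^2$. A polynomial-time learner may output any predictor that can be evaluated in polynomial time.

\section{User Complexity via Learning Parity with Noise}

\subsection{Reward Estimation with the Vote Filter}

Given $\eta$, the votes of a user are i.i.d.\ with mean $\eta\delta$, whatever the instance. The learner can therefore compute
\[
\hat\eta=\E[\eta\mid z_2,\dots,z_n]\qquad\text{and}\qquad V=\E\hat\eta^2
\]
without looking at any $x_i$. Algorithm \ref{alg:filter} is a version of the filter of Cai and Li. It weights users instead of discarding them, and it leaves the training label out of the weight so as not to bias the reward toward model A.

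\begin{algorithm}[ht]
\caption{Vote-Weighted Reward Learning}\label{alg:filter}
\begin{algorithmic}[1]
\Statex \textbf{Input}: the histories of $m$ users. Set $\theta^{(1)}=0$ and $\rho=(R/2)\sqrt{dV/m}$.
\For{$j=1,\dots,m$}
\State Compute $\hat\eta_j$ from the votes $z^{(j)}_2,\dots,z^{(j)}_n$.
\State Set $G_j=\big(f_{\theta^{(j)}}(x^{(j)}_1)-\hat\eta_jz^{(j)}_1/V\big)\,x^{(j)}_1$.
\State Let $\theta^{(j+1)}$ be the projection of $\theta^{(j)}-\rho G_j$ onto the ball of radius $R\sqrt d$.
\EndFor
\State \textbf{Output}: $f_{\bar\theta}$, where $\bar\theta=\frac1m\sum_{j\le m}\theta^{(j)}$.
\end{algorithmic}
\end{algorithm}

Our bounds are expressed through the function
\begin{equation}\label{eq:W}
W(t)=\E\big[\eta\eta'(1+t\eta\eta')^{n-1}\big],\qquad \eta,\eta'\ \text{i.i.d.\ from }\Pe .
\end{equation}

\begin{lemma}\label{lem:filter}
For every $n$ and $\Pe$, Algorithm \ref{alg:filter} achieves risk $2R\sqrt{d/(mV)}$. If $\E(1+\eta)^n\le3/2$, then $V\ge\frac23W(\delta^2)$.
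\end{lemma}

\begin{example}\label{ex:two}
\textbf{Two types of users.} A fraction $q$ of users have $\eta=1$ and the others have $\eta=0$. Then $W(t)=q^2(1+t)^{n-1}$.
\end{example}

\begin{example}\label{ex:beta}
\textbf{Beta attentiveness.} A fraction $q$ of users draw $\eta$ from a fixed Beta distribution and the others have $\eta=0$. A Beta distribution gives mass $n^{-O(1)}$ to $[1-1/n,1]$, so $W(t)$ is within a factor $n^{O(1)}$ of its value in Example \ref{ex:two}.
\end{example}

When $\E\eta$ is a constant, pooling all labels is already optimal up to a constant factor. Quality control changes the order of the cost only when attentive users are rare. We therefore let $n$ and $\Pe$ depend on $d$. The constant $A\ge1$ below is specified in Theorem \ref{thm:main}.

\begin{assumption}[Short histories]\label{ass:short}
We have $n=O(\log d)$, $\E\eta\ge d^{-O(1)}$ and $\E(1+A\eta)^n\le3/2$.
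\end{assumption}

In both examples, the last condition holds if $q(1+A)^n\le1/2$. For $A=1$ this means $n\le\log_2(1/2q)$. That is about the number of test questions it takes to single out one attentive user among $1/q$.

\subsection{Optimality Guarantee}

In the problem of learning parity with noise (LPN), a secret $s\in\F_2^D$ is chosen uniformly. A sample is a uniform $a\in\F_2^D$ together with the bit $\ip{a}{s}$, flipped with a probability called the noise rate. The goal is to find $s$ from independent samples.

\begin{assumption}[Sub-exponential LPN]\label{ass:lpn}
For every constant $C$ and all large $D$, no randomized circuit of size $2^{C\sqrt D}$ solves LPN with noise rate $1/4$ with probability at least $2^{-C\sqrt D}$.
\end{assumption}

This level of hardness is a standard assumption in cryptography \citep{yu2016}. The best known algorithm takes time $2^{O(D/\log D)}$ \citep{blum2003}.

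\begin{theorem}\label{thm:main}
Fix $\delta^2<\kappa<1$. There are constants $A\ge1$ and $R_0$, with $A=1$ whenever $|\delta|+\sigma<1$, such that the following holds under Assumption \ref{ass:short} for all fixed $R\ge R_0$ and $0<\varepsilon<\sigma^2$.
\begin{enumerate}[label=(\alph*)]
\item With unlimited computation, $O\big(d\log d/W(\kappa)\big)$ users suffice to achieve risk $\varepsilon$, and $\Omega\big(d/(nW(\kappa))\big)$ users are necessary.
\item Algorithm \ref{alg:filter} achieves risk $\varepsilon$ in polynomial time with $O\big(d/W(\delta^2)\big)$ users. Under Assumption \ref{ass:lpn}, for every $\zeta>0$, no polynomial-time learner achieves risk $\varepsilon$ with at most $d^{1-\zeta}/W(\delta^2)$ users for infinitely many $d$.
\end{enumerate}
\end{theorem}

For Examples \ref{ex:two} and \ref{ex:beta}, the number of users is as follows, up to a factor $d^{o(1)}$.
\begin{center}
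\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & Equally strong models & Asymmetry $\delta$\\ \hline
Unlimited computation & $d\,q^{-2}(1+\kappa)^{-n}$ & $d\,q^{-2}(1+\kappa)^{-n}$\\
Polynomial time & $d\,q^{-2}$ & $d\,q^{-2}(1+\delta^2)^{-n}$
\end{tabular}
\end{center}

We draw three conclusions. First, at a given $\kappa$, asymmetry adds essentially no information. Second, with equally strong models, no efficient method improves on pooled training by a polynomial factor. This covers joint fitting of rewards and reliabilities, spectral methods and repeated filtering. Yet for $\kappa$ near $1$ and $n=\lfloor\log_2(1/2q)\rfloor$, the statistical cost is close to $d/q$, as if the attentive users were known in advance. Third, with unequal models, reading the prompts and responses gives an efficient learner no polynomial advantage over counting votes.

The idea of the lower bound is easiest to see in Example \ref{ex:two} with $\delta=0$ and margins $f(x)=\pm1$. Let $e_i=z_if(x_i)$ record whether label $i$ is correct. Relative to fair coins, $e$ has density
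\[
1-q+q\,2^n\,\mathbf 1\{e_1=\dots=e_n=1\}\;=\;1+q\sum_{S\ne\emptyset}\ \prod_{i\in S}e_i .
\]
The right side describes a different kind of user with exactly the same behavior. This user selects each nonempty set $S$ of labels with probability $2q$, gets the \emph{parity} of the selected labels right with probability $3/4$, and otherwise guesses. Small sets $S$ carry the signal used by majority voting and spectral methods. There are so few of them that deleting them cannot be detected with far fewer than $q^{-2}$ users. For large sets, we choose the reward from an error-correcting code, so that the parity becomes a uniformly random LPN equation. The factor $d$ comes from dividing the users among many topics.

\subsection{A Gap in Classical Crowdsourcing}

The reduction also applies to the spammer--hammer case of the model of \citet{dawid1979}. There are $d$ questions with independent uniform binary answers. Each worker receives $n$ questions, drawn uniformly with replacement. With probability $q$ the worker answers all of them correctly, and otherwise the worker guesses.

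\begin{corollary}\label{cor:ds}
Fix $\zeta\in(0,1)$ and $\varepsilon>0$, and let $q=2^{-n-1}$ with $n\to\infty$. There is a sequence $d\le q^{-\zeta/2}$ for which the following holds.
\begin{enumerate}[label=(\alph*)]
\item With $q^{-1-\zeta}$ workers, maximum likelihood recovers a fraction $1-o(1)$ of the answers.
\item With $q^{-2-\zeta}$ workers, majority voting does so.
\item With $q^{-2+\zeta}$ workers, under Assumption \ref{ass:lpn}, no algorithm running in time $\mathrm{poly}(1/q)$ recovers an expected fraction $1/2+\varepsilon$.
\end{enumerate}
\end{corollary}

\section{Long Annotation Histories}

\subsection{Linear Rewards}

Our reduction needs Assumption \ref{ass:short}. Without it, we can still show that Algorithm \ref{alg:filter} is not beaten by statistical query algorithms. In the model of \citet{feldman2017}, the learner submits functions $\phi$ of one user's entire history, with values in $[0,1]$. The oracle $\mathrm{VSTAT}(m)$, which stands for a sample of $m$ users, returns any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p=\E\phi$.

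\begin{theorem}\label{thm:sq}
Fix $\delta^2<\kappa<1$ and $R\ge R_0$. There is $c>0$ such that the following holds for all large $d$, every $\Pe$, every $n$, and every even $r\ge2$ with $n^5r\le cd$. If $m\le cd/(n^5rV)$, then every learner making at most $B$ queries to $\mathrm{VSTAT}(m)$ has risk at least $\sigma^2-4B2^{-r}$ for some instance and some valid oracle. In this instance all users share one distribution of comparisons.
\end{theorem}

For $n=d^{o(1)}$ and polynomially many queries, this matches Lemma \ref{lem:filter} up to a factor $d^{o(1)}$. When $\delta=0$ we have $V=(\E\eta)^2$ for every $n$. Longer histories can only lower the statistical cost, so the gap persists for these learners.

\subsection{General Preference Classes}

For linear rewards, the price of symmetry is polynomial. For other classes, it can be the difference between feasible and infeasible, even when most users are attentive. In this subsection the margin in \eqref{eq:model} is a $\pm1$-valued function with mean $\delta$ for every user, taken from a class with size parameter $d$. \emph{Expert labels} are i.i.d.\ noiseless examples. A class is \emph{learnable} if any fixed classification error can be reached in polynomial time, for every distribution, with probability at least $0.9$ from expert labels or $0.8$ from users.

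\begin{theorem}\label{thm:general}
Fix $q\in(0,1)$ and $\delta\in[0,1)$, and let $\Pe$ be as in Example \ref{ex:two}.
\begin{enumerate}[label=(\alph*)]
\item If $\delta>0$, every class learnable from $m_0\ge2$ expert labels is learnable from $O(m_0/q)$ users with $n=O(\delta^{-2}\log(m_0/q))$ labels each.
\item Suppose that no polynomial-time algorithm solves LPN in dimension $d$ with noise rate $d^{-1/2}$ with constant probability. Then some class is learnable from $O(d)$ expert labels, but not from users when $n\le\frac13\log_2d$. If $\delta=0$, it is not learnable from users even when $n\le(1-q)\sqrt d/2$.
\end{enumerate}
\end{theorem}

The hypothesis in (b) is the low-noise LPN assumption that goes back to \citet{alekhnovich2003}. Under it, users can replace experts for all learnable classes with logarithmically many labels each when $\delta>0$. They need at least of order $\sqrt d$ labels each when $\delta=0$.

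\section{Discussions and Conclusions}

A user's labels contain enough information to certify that user, but extracting it is as hard as decoding noisy parities. A gap between the two models exposes part of this information in a form that can be read by counting. Theorem \ref{thm:main} measures that part: it is $W(\delta^2)$ out of $W(\kappa)$. For a platform with few attentive users and short histories, this favors improving the design of the comparisons over building a more elaborate filter.

The results have three limits. They are worst-case over instances, and particular feature distributions may be easier. The factor $d$ in the LPN lower bound uses users with different distributions of comparisons, which the model of Cai and Li allows. Finally, for linear rewards and long histories, our lower bound covers statistical query algorithms only. Extending the reduction to that range is open.

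\appendix

\section{Related Work}\label{sec:related}

\subsection{Preference Learning with Unreliable Annotators}

The behavioral model and the use of two unequal models are due to \citet{cai2025}. \citet{dekel2009} and \citet{khetan2018} score annotators against a learned predictor. \citet{shejole2026} fit rewards and reliabilities jointly by EM and prove convergence to a stationary point. \citet{xing2026} studies what comparisons can reveal under limited attention. EM converges globally for some one-dimensional mixtures \citep{balanov2026}, the kind of problem that arises when only votes are modeled. Our lower bound concerns the reward itself and applies to every efficient method.

\subsection{Crowdsourcing}

In the Dawid--Skene model, the iterative algorithm of \citet{karger2014} is guaranteed to work above a spectral threshold, which in our notation is $m\gtrsim d/(n^2q^2)$. The closest precedent for Corollary \ref{cor:ds} is \citet{schmidt2020}, who find regions of a dense limit of the model in which message passing is suboptimal. We prove hardness for all polynomial-time algorithms, under LPN, with logarithmically many answers per worker.

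\subsection{Statistical--Computational Gaps}

Polynomial gaps in sample complexity have been derived from one-way functions for specially built classes \citep{decatur1997}, from random 3SAT for sparse halfspaces \citep{daniely2013}, and from planted clique for sparse PCA \citep{berthet2013}. \citet{yi2019} show in an oracle model that better supervision can narrow such a gap.

Our reduction draws on several earlier ideas. \citet{feige2002} relates random parity constraints to random conjunctions, and \citet{feldman2015} analyze planted constraints through their Fourier expansion. \citet{bangachev2025} turn dense LPN equations into sparse ones by sampling sparse preimages. Our rewards come from the Reed--Solomon code concatenated with the Hadamard code, as in \citet{alon1992}. LPN with noise that is dependent within batches, which appears in Theorem \ref{thm:general}, is studied by \citet{golowich2024}. The step that we add is to simulate the high-order Fourier terms of a user's history exactly and to delete the low-order terms at a controlled statistical cost. That cost is what identifies $W(\delta^2)$.

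\section{Theoretical Discussions}\label{sec:proofs}

\subsection{Notation and Two Constructions}\label{sec:notation}

Let $M_k=\E\eta^k$. Let $Q$ be the law of one user's history when the labels are replaced by fair coins. If the margin is $f$, the history has density
\begin{equation}\label{eq:L}
L_f(x,z)=\E_\eta\prod_{i=1}^n\big(1+\eta z_if(x_i)\big)=\sum_{S\subseteq[n]}M_{|S|}\prod_{i\in S}z_if(x_i)
\end{equation}
with respect to $Q$. The terms with $S\neq\emptyset$ have total absolute value at most $\E(1+\eta)^n-1$. Hence
\begin{equation}\label{eq:bounded}
\E(1+\eta)^n\le3/2\quad\Longrightarrow\quad 1/2\le L_f\le3/2 .
\end{equation}
For a function of comparisons, $\|\cdot\|$ is the $L^2$ norm under the distribution of a new user's comparison.

\paragraph{The profile.} We fix a function $\psi:\F_2^w\to(-1,1)$ with mean $\delta$ and second moment $\kappa$. If $|\delta|+\sigma<1$, take $w=1$ and $\psi(y)=\delta+\sigma(-1)^y$. In general, take a $\pm1$-valued function $h$ on $\F_2^w$ with mean $\delta'$, and set $\psi=\delta+\sigma(h-\delta')/\sqrt{1-\delta'^2}$. Since $\sigma^2<1-\delta^2$, its values lie in $(-1,1)$ once $\delta'$ is close enough to $\delta$, which a large $w$ permits. With $\hat\psi$ denoting the Fourier coefficients, define
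\[
A=\max\Big\{1,\sum_\xi|\hat\psi(\xi)|\Big\},\qquad R_0=2\,\mathrm{artanh}\big(\max|\psi|\big).
\]
Suppose the comparisons are standard basis vectors of $\mathbb{R}^d$. Then any margin that takes its values in the range of $\psi$ equals $f_\theta$ for some $\|\theta\|\le R_0\sqrt d$.

\paragraph{The product instance.} Let $N=\lfloor d/2^w\rfloor$, and index $N2^w$ basis vectors by $(i,u)\in[N]\times\F_2^w$. All users draw uniformly from these vectors. The margin is $f(i,u)=\psi(u+s_i)$, where $s_1,\dots,s_N$ are independent and uniform in $\F_2^w$. Assumption \ref{ass:moments} holds for every $s$.

\subsection{Proof of Lemma \ref{lem:filter}}

Given $\eta$ and the user's distribution $P$, the votes $z_2,\dots,z_n$ are independent of $(x_1,z_1)$, and their law depends only on $\eta$. Also $\eta$ is independent of $x_1$. Therefore
\[
\E[\hat\eta z_1\mid x_1]=\E[\hat\eta\eta]\,f_\theta(x_1)=Vf_\theta(x_1).
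\]
Let $\Phi(t)=2\log\cosh(t/2)$ and $\ell(\vartheta)=\E[\Phi(\ip{\vartheta}{x})-f_\theta(x)\ip{\vartheta}{x}]$. The function $\ell$ is convex. Given the past, $G_j$ has mean $\nabla\ell(\theta^{(j)})$, and $\E\|G_j\|^2\le2+2/V\le4/V$. Projection does not increase the distance to $\theta$, so
\[
\E\|\theta^{(j+1)}-\theta\|^2\le\E\|\theta^{(j)}-\theta\|^2-2\rho\,\E\big[\ell(\theta^{(j)})-\ell(\theta)\big]+4\rho^2/V .
\]
Summing over $j$ and using convexity gives
\[
\E\ell(\bar\theta)-\ell(\theta)\le\frac{R^2d}{2\rho m}+\frac{2\rho}V=2R\sqrt{\frac{d}{mV}} .
\]
Since $0\le\Phi''\le1/2$, we have $\Phi(a)-\Phi(b)-\Phi'(b)(a-b)\ge(\Phi'(a)-\Phi'(b))^2$. Thus $\ell(\bar\theta)-\ell(\theta)\ge\|f_{\bar\theta}-f_\theta\|^2$, which proves the risk bound.

For $k=0,1$ put $H_k(z)=\E_\eta[\eta^k\prod_{i\ge2}(1+\eta\delta z_i)]$. The votes $z_2,\dots,z_n$ have density $H_0$, and $\hat\eta=H_1/H_0$. So
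\begin{equation}\label{eq:V}
V=\E_Q[H_1^2/H_0].
\end{equation}
Finally, $\E_QH_1^2=W(\delta^2)$, and $H_0\le\E(1+\eta)^n$. \qed

\subsection{Learning with Unlimited Computation}

\begin{lemma}\label{lem:mle}
Suppose $\E(1+\eta)^n\le3/2$. Let the true margin $f$ belong to a finite class $\mathcal F$ of $[-1,1]$-valued functions, and suppose $\E_{P_j}f^2\ge t>0$ for every user. The maximizer $\hat f$ over $\mathcal F$ of the likelihood given by \eqref{eq:L} satisfies, for every $\varepsilon'>0$,
\[
\mathbb P\big(\|\hat f-f\|^2\ge\varepsilon'\big)\le|\mathcal F|\exp\big(-mW(t)\varepsilon'/384\big).
\]
\end{lemma}

\begin{proof}
Fix $g\in\mathcal F$ and a user's distribution $P$. Let $a$ and $b$ be the norms of $f$ and $g$ in $L^2(P)$, and let $c$ be the cosine between them. For odd $k$,
\[
\|f^{\otimes k}-g^{\otimes k}\|_P^2=(a^k-b^k)^2+2a^kb^k(1-c^k)\ \ge\ \tfrac1{16}\,a^{2k-2}\|f-g\|_P^2 .
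\]
Indeed, if $b^{k-1}\ge a^{k-1}/2$, this follows from $|a^k-b^k|\ge a^{k-1}|a-b|$ and $1-c^k\ge(1-c)/2$. Otherwise $b<a$ and $b^k<a^k/2$, so $(a^k-b^k)^2\ge a^{2k}/4$ while $\|f-g\|_P^2\le4a^2$.

The terms of \eqref{eq:L} are orthogonal under $Q$. Keep those with $|S|$ odd, use $\binom nk\ge\binom{n-1}{k-1}$, and average over $P$:
\[
\E_Q(L_f-L_g)^2\ge\frac{\|f-g\|^2}{16}\sum_{k\text{ odd}}\binom{n-1}{k-1}M_k^2t^{k-1}\ge\frac{W(t)\|f-g\|^2}{32}.
\]
The last step holds because the sum equals $(W(t)+W(-t))/2$ and $W(-t)\ge0$. By \eqref{eq:bounded}, $(\sqrt{L_f}+\sqrt{L_g})^2\le6$. Hence
\[
\E_Q\sqrt{L_fL_g}=1-\tfrac12\E_Q\big(\sqrt{L_f}-\sqrt{L_g}\big)^2\le1-W(t)\|f-g\|^2/384 .
\]
By Markov's inequality, the likelihood of $g$ is at least that of $f$ with probability at most $(\E_Q\sqrt{L_fL_g})^m$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
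\emph{Upper bound.} Let $m=\lceil Cd\log d/W(\kappa)\rceil$. This is polynomial in $d$ because $W(\kappa)\ge(\E\eta)^2$. Take a net of the parameter ball with mesh $h=1/(mnd)$. Its cardinality is $\exp(O(d\log d))$, where for large $d$ the implied constant does not depend on $C$.

The net point $\theta^\circ$ nearest to $\theta$ satisfies $|f_{\theta^\circ}-f_\theta|\le h$ pointwise. So the data can be coupled with data generated from $\theta^\circ$, with failure probability at most $mnh=1/d$. Moreover $\E_{P_j}f_{\theta^\circ}^2\ge\kappa-2h$, and $W(\kappa-2h)\ge(1-2h)^nW(\kappa)\ge W(\kappa)/2$. Apply Lemma \ref{lem:mle} with $\varepsilon'=\varepsilon/4$ and $C$ large. Maximum likelihood over the net then has risk at most $\varepsilon/2+o(1)$.

\emph{Lower bound.} Use the product instance, and let $Y$ denote the data. The relative entropy of one history with respect to $Q$ is at most
\[
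\E_QL_f^2-1=\E(1+\kappa\eta\eta')^n-1\le nW(\kappa).
\]
The $s_i$ are independent, so $\sum_iI(s_i;Y)\le I(s;Y)\le mnW(\kappa)$. By Pinsker's inequality,
\[
\E\big(\E[f(i,u)\mid Y]-\delta\big)^2\le2I(s_i;Y).
\]
The Bayes risk is therefore at least $\sigma^2-2mnW(\kappa)/N$. Risk $\varepsilon$ requires $m\ge(\sigma^2-\varepsilon)N/(2nW(\kappa))$.
\end{proof}

\subsection{Learning in Polynomial Time}

The proof has two steps. We first simulate users from LPN samples, and then recover the LPN secret from any nontrivial predictor.

Let $K\ge w$, let $\F$ be the field with $2^K$ elements, and let $\chi(y)=(-1)^{\mathrm{Tr}(y)}$, where $\mathrm{Tr}:\F\to\F_2$ is the trace. Compose $\psi$ with a surjective $\F_2$-linear map $\F\to\F_2^w$ and regard it as a function on $\F$. Then
\[
\psi(y)=\sum_{\xi\in\F}\hat\psi(\xi)\chi(\xi y),\qquad\hat\psi(0)=\delta,\qquad\sum_{\xi\ne0}\hat\psi(\xi)^2=\sigma^2,\qquad\sum_\xi|\hat\psi(\xi)|\le A,
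\]
with at most $2^w$ nonzero coefficients. Lemmas \ref{lem:sim} and \ref{lem:decode} use only these properties and $|\psi|\le1$.

The pairing $(a,s)\mapsto\mathrm{Tr}(\sum_ka_ks_k)$ on $\F^K$ is nondegenerate. After a choice of dual bases, LPN in dimension $D=K^2$ with noise rate $1/4$ therefore takes the following form. The secret is $s\in\F^K$, and a sample is $(a,b)$ with $a$ uniform in $\F^K$, $b\in\{\pm1\}$, and
\[
\E[b\mid a]=\tfrac12\,\chi\Big(\sum_{k=0}^{K-1}a_ks_k\Big).
\]
Identify $s$ with the polynomial $s(\alpha)=\sum_{k<K}s_k\alpha^k$. A \emph{topic} consists of $8^K$ comparisons $x=(\alpha,\beta,u)\in\F^3$, drawn uniformly, with margin
\[
f_s(\alpha,\beta,u)=\psi\big(u+\beta s(\alpha)\big).
\]
Since $u$ is uniform, $f_s$ has mean $\delta$ and second moment $\kappa$ for every $s$.

\begin{lemma}[Simulating a user]\label{lem:sim}
Suppose $\E(1+A\eta)^n\le3/2$. There is a sampler that runs in time $2^{O(n+K)}$, does not know $s$, uses at most one LPN sample, and outputs a history of $n$ labeled comparisons. For every $s$, the relative entropy of its output with respect to the history of a true user with margin $f_s$ is at most
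\[
2\,\Gamma\,W(\delta^2),\qquad\text{where }\ \Gamma=\binom{n+K}{K}\big(1+K2^{-K}\big)^n .
\]
\end{lemma}

\begin{proof}
\emph{Expansion.} Let $\omega=(S,\xi)$ range over nonempty sets $S\subseteq[n]$ and vectors $\xi\in\F^S$. Inserting the Fourier series of $\psi$ in \eqref{eq:L} gives $L_{f_s}=1+\sum_\omega c_\omega e_\omega$, where
\[
c_\omega=M_{|S|}\prod_{i\in S}\hat\psi(\xi_i),\qquad e_\omega=\prod_{i\in S}z_i\,\chi\big(\xi_iu_i+\xi_i\beta_is(\alpha_i)\big).
\]
At most $(1+2^w)^n$ coefficients are nonzero, they do not depend on $s$, and
\[
\sum_\omega|c_\omega|\le\E(1+A\eta)^n-1\le1/2 .
\]
Given $\alpha_1,\dots,\alpha_n$, the \emph{width} of $\omega$ is the number of distinct values $\alpha_i$ with $i\in S$ and $\xi_i\ne0$. Call $\omega$ \emph{light} if its width lies between $1$ and $K-1$.

\emph{The sampler.} Draw $\alpha,u\in\F^n$ uniformly. Independently, select $\omega$ with probability $2|c_\omega|$, and select nothing with the remaining probability. If nothing is selected or $\omega$ is light, draw $\beta$ and $z$ uniformly. Otherwise obtain $\beta\in\F^n$ and a sign $b$ as follows.
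\begin{itemize}
\item If the width is $0$, draw $\beta$ uniformly and draw $b$ independently with mean $1/2$.
\item If the width is at least $K$, take an LPN sample $(a,b)$. Draw $\beta$ uniformly among the solutions of the linear system
\begin{equation}\label{eq:system}
\sum_{i\in S}\xi_i\beta_i\alpha_i^k=a_k,\qquad k=0,\dots,K-1 .
\end{equation}
\end{itemize}
Then draw $z$ uniformly subject to
\begin{equation}\label{eq:parity}
\prod_{i\in S}z_i=\mathrm{sign}(c_\omega)\,\chi\Big(\sum_{i\in S}\xi_iu_i\Big)\,b .
\end{equation}

\emph{Its law.} In the second case, the matrix of \eqref{eq:system} contains $K$ nonzero multiples of distinct Vandermonde columns, so it has rank $K$. As $a$ is uniform, $\beta$ is uniform in $\F^n$. In both cases, therefore, $\beta$ is uniform given $(\omega,\alpha,u)$, and
\[
\E[b\mid\omega,\alpha,u,\beta]=\tfrac12\,\chi\Big(\sum_{i\in S}\xi_i\beta_is(\alpha_i)\Big).
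\]
By \eqref{eq:parity}, the conditional density of $z$ relative to fair coins is $1+\frac12\mathrm{sign}(c_\omega)e_\omega$. Averaging over the selection, the output has density
\[
L_{f_s}-\Delta,\qquad\Delta=\sum_{\omega\text{ light}}c_\omega e_\omega ,
\]
with respect to $Q$. Relative entropy is at most the $\chi^2$-divergence, which here is $\E_Q[\Delta^2/L_{f_s}]\le2\E_Q\Delta^2$ by \eqref{eq:bounded}.

\emph{The deleted terms.} Given $(\alpha,\beta)$, the $e_\omega$ are orthonormal functions of $(u,z)$. Hence $\E_Q\Delta^2=\E_\alpha\sum_{\omega\text{ light}}c_\omega^2$. Group the terms by the set $J=\{i\in S:\xi_i\ne0\}$, which determines the width. For a fixed nonempty $J$, the sum of $c_\omega^2$ is
\[
\sum_{S\supseteq J}M_{|S|}^2\,\sigma^{2|J|}\delta^{2|S\setminus J|}=\E\big[(\sigma^2\eta\eta')^{|J|}(1+\delta^2\eta\eta')^{n-|J|}\big]\le W(\delta^2).
\]
It remains to bound the expected number of sets $J$ on which $\alpha$ takes fewer than $K$ values. Such a set contains a subset $J_0$ with $|J_0|<K$ such that every $\alpha_i$ with $i\in J\setminus J_0$ repeats a value taken on $J_0$. For given $J_0\subseteq J$, this has probability at most $(K2^{-K})^{|J\setminus J_0|}$. Summing over $J$ and then over $J_0$ gives at most
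\[
\sum_{r<K}\binom nr\big(1+K2^{-K}\big)^n\le\Gamma.\qedhere
\]
\end{proof}

\begin{lemma}[Recovering the secret]\label{lem:decode}
Fix $c>0$. Let $s\in\F^K$ and $g:\F^3\to[-1,1]$ be jointly random, with $\E[g(x)(f_s(x)-\delta)]\ge c$ for an independent uniform $x$. For large $K$, an algorithm that is given the table of $g$ finds $s$ in time $2^{O(K)}$ with probability at least $(c^2/2)(c^4/32)^K$.
\end{lemma}

\begin{proof}
Define
\[
\hat g_\alpha(v,\xi)=\E_{\beta,u}\big[g(\alpha,\beta,u)\chi(\xi u+\xi v\beta)\big],\qquad\pi_\alpha(v)=\sum_{\xi\ne0}\hat g_\alpha(v,\xi)^2 .
\]
Distinct pairs $(v,\xi)$ with $\xi\ne0$ give distinct characters of $\F^2$. By Parseval's identity, $\sum_v\pi_\alpha(v)\le1$. By the Cauchy--Schwarz inequality,
\[
\E_{\beta,u}\big[g\,(f_s-\delta)\big]=\sum_{\xi\ne0}\hat\psi(\xi)\,\hat g_\alpha(s(\alpha),\xi)\le\sqrt{\pi_\alpha(s(\alpha))} .
\]
Hence $\E\,\pi_\alpha(s(\alpha))\ge c^2$. With probability at least $c^2/2$ over $(s,g)$, the average of $\pi_\alpha(s(\alpha))$ over $\alpha$ is at least $c^2/2$. In that event, at least a fraction $c^2/4$ of the points $\alpha$ are \emph{good}, meaning that $\pi_\alpha(s(\alpha))\ge c^2/4$.

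The algorithm picks $K$ distinct points $\alpha$ at random. At each it guesses $s(\alpha)=v$ with probability $\pi_\alpha(v)$, and it then interpolates. In the event above, all $K$ points are good with probability at least $(c^2/4-K2^{-K})^K\ge(c^2/8)^K$. All guesses are then right with probability at least $(c^2/4)^K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The upper bound is Lemma \ref{lem:filter}. For the lower bound, we may assume $\zeta<1$. Suppose that, for infinitely many $d$, a polynomial-time learner achieves risk $\varepsilon$ with $m\le d^{1-\zeta}/W(\delta^2)$ users.

Let $n\le C\log_2d$, and set $K=\lceil\gamma\log_2d\rceil$. Choose the constant $\gamma>0$ so small that, for large $d$,
\begin{equation}\label{eq:gamma}
8^K\,\Gamma\le2\big(8e(1+C/\gamma)\big)^K\le d^{\zeta/2}.
\end{equation}
This is possible because $\gamma\log(1/\gamma)\to0$ as $\gamma\to0$. Place $T=\lfloor d/8^K\rfloor$ topics on disjoint sets of basis vectors, with independent uniform secrets. Each user picks a topic uniformly and draws all $n$ comparisons from it. By Appendix \ref{sec:notation}, this is an instance for every choice of the secrets.

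Now let LPN samples with a uniform secret $s$ be given. Pick a topic $\tau$ uniformly and let $s$ be its secret. Draw the other secrets ourselves. Generate the users of the other topics exactly, and generate the users of topic $\tau$ by Lemma \ref{lem:sim}. Given $\tau$ and all the secrets, the relative entropy of the simulated data with respect to the true data is at most
\[
\frac mT\cdot2\,\Gamma\,W(\delta^2)\le\frac{4\cdot8^K\,\Gamma\,mW(\delta^2)}{d}\le4d^{-\zeta/2}.
\]
By Pinsker's inequality, the total variation distance is $o(1)$.

Run the learner, and let $g$ be its predictor restricted to topic $\tau$. With true data, $\tau$ is independent of the data and of the list of secrets, so the expected squared error on $\tau$ is at most $\varepsilon$. With simulated data it is therefore at most $\varepsilon+o(1)$. Since $f_s-\delta$ has mean zero and second moment $\sigma^2$,
\[
\varepsilon+o(1)\ge\E(g-f_s)^2\ge\sigma^2-2\,\E\big[g\,(f_s-\delta)\big].
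\]
Lemma \ref{lem:decode} applies with $c=(\sigma^2-\varepsilon)/4$ and finds $s$ with probability $2^{-O(K)}$.

The whole procedure takes time $d^{O(1)}=2^{O(K)}$. The value of $d$ and the probabilities used in sampling can be built into a circuit. Rounding them to $d$ bits changes the law of the simulation by $o(1)$ in total variation. Since $K=\sqrt D$, this contradicts Assumption \ref{ass:lpn}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ds}]
Here $\E(1+\eta)^n=3/2-q$, $W(0)=q^2$ and $W(1)=q/4$. Let $K=\lceil\gamma n\rceil$ and $d=8^K$. As in \eqref{eq:gamma}, a small $\gamma$ gives $d\,\Gamma\le q^{-\zeta/2}$ for large $n$.

For (a), apply Lemma \ref{lem:mle} with $\mathcal F=\{\pm1\}^d$ and $t=1$. For every fixed $\varepsilon'$, the failure probability is at most $2^d\exp(-q^{-\zeta}\varepsilon'/1536)=o(1)$.

For (b), fix a question, and count correct answers to it as $+1$ and incorrect ones as $-1$. One worker's total has mean $qn/d$ and second moment at most $n/d+n^2/d^2\le2n/d$. By Chebyshev's inequality, the majority is wrong with probability $O(d/(mnq^2))=o(1)$.

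For (c), use one topic with $\psi=\chi$, so that $\delta=0$ and $\sigma=A=1$. By Lemma \ref{lem:sim}, we can simulate $q^{-2+\zeta}$ workers with total relative entropy at most $2\Gamma q^{\zeta}=o(1)$. Draw an independent uniform sign for each question and multiply all answers to it by that sign. This makes the true answers uniform. Run the algorithm and undo the signs. The result $g$ satisfies $\E[gf_s]\ge2\varepsilon-o(1)$. Lemma \ref{lem:decode} now contradicts Assumption \ref{ass:lpn}, because $\mathrm{poly}(1/q)=2^{O(K)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sq}}

Use the product instance and write $f_0=f-\delta$. Let $P_0$ be the law of a history when the margin is the constant $\delta$. Its density $L_\delta(z)$ is positive. Fix a query $\phi$. Let $p_0$ and $v^2$ be its mean and variance under $P_0$, and let $p(s)$ be its mean under the instance $s$. We show that $p_0$ is a valid answer for all but a fraction $2^{-r}$ of the instances.

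\emph{Expansion.} We have $L_f=\sum_{J\subseteq[n]}U_J(z)\prod_{i\in J}f_0(x_i)$, where
\[
U_J(z)=\E_\eta\Big[\prod_{i\in J}\eta z_i\prod_{i\notin J}(1+\eta\delta z_i)\Big],\qquad U_\emptyset=L_\delta .
\]
Therefore
\[
p(s)-p_0=\sum_{J\ne\emptyset}\ip{\phi_J}{f_0^{\otimes|J|}},\qquad\phi_J=\E_Q\big[(\phi-p_0)U_J\mid(x_i)_{i\in J}\big].
\]
Put $\lambda=1/(1-|\delta|)$. To bound $\phi_J$ we may assume by symmetry that $1\in J$. Then $|U_J|\le\lambda^{|J|-1}H_1$ and $L_\delta\ge H_0/\lambda$. By \eqref{eq:V}, $\E_Q[U_J^2/L_\delta]\le\lambda^{2|J|}V$. The Cauchy--Schwarz inequality gives
\[
\|\phi_J\|\le v\sqrt V\,\lambda^{|J|}.
\]

\emph{Moments.} For a fixed function $h$, the variable $\ip{h}{f_0}$ is a sum of $N$ independent centered terms, one for each $s_i$. These terms are bounded by constants whose squares sum to at most $\|h\|^2/N$. Comparison with random signs and Khintchine's inequality give, for every even $l$,
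\begin{equation}\label{eq:khintchine}
\E_s\ip{h}{f_0}^l\le\|h\|^l(l/N)^{l/2}.
\end{equation}
For $|J|=k\ge2$, let $f_0'$ be an independent copy of $f_0$. Then
\[
\E_s\ip{\phi_J}{f_0^{\otimes k}}^r=\ip{\phi_J^{\otimes r}}{\E_sf_0^{\otimes kr}}\le\|\phi_J\|^r\big(\E\ip{f_0}{f_0'}^{kr}\big)^{1/2}\le\|\phi_J\|^r(nr/N)^{kr/4},
\]
by \eqref{eq:khintchine} with $h=f_0'$. Let $y=\lambda n(nr/N)^{1/4}$, which is at most $1/2$ if $c$ is small. Use \eqref{eq:khintchine} directly when $|J|=1$. Minkowski's inequality yields
\[
\big(\E_s|p(s)-p_0|^r\big)^{1/r}\le v\sqrt V\Big(\lambda n\sqrt{r/N}+\sum_{k\ge2}y^k\Big)\le3y^2v\sqrt V .
\]

\emph{Conclusion.} Suppose $p_0$ is not a valid answer, and write $p=p(s)$. Then
\[
v^2\le p_0(1-p_0)\le p(1-p)+|p-p_0|<2m(p-p_0)^2 .
\]
By Markov's inequality, this has probability at most $(18y^4mV)^{r/2}$. Since $y^4=\lambda^4n^5r/N$, the probability is at most $2^{-r}$ if $c$ is small.

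Let the oracle return $p_0$ whenever that is valid. Fix the learner's randomness, and consider the run in which every answer is $p_0$. Its output does not depend on $s$, so its risk averaged over $s$ is at least $\sigma^2$. The actual run differs from this one with probability at most $B2^{-r}$, and the loss is at most $4$. Hence the average risk is at least $\sigma^2-4B2^{-r}$, and some instance has at least this risk. \qed

\subsection{Proof of Theorem \ref{thm:general}}

(a) Accept a user if the votes $z_2,\dots,z_n$ have average above $\delta/2$. By Hoeffding's inequality, a user is misclassified with probability at most $e^{-(n-1)\delta^2/8}$. Take $m=O(m_0/q)$ and $n=O(\delta^{-2}\log m)$. With probability at least $0.9$, there are at least $m_0$ attentive users and every user is classified correctly. Give the expert learner the first labeled comparison of each of the first $m_0$ accepted users. In the event above, these are the first comparisons of the first $m_0$ attentive users, which are i.i.d.\ expert labels.

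(b) The comparisons are the elements of $\F_2^d\cup\{*\}$. For $s\ne0$, let $f_s(a)=(-1)^{\ip as}$ and $f_s(*)=1$. Gaussian elimination learns this class from $O(d)$ expert labels. Let a comparison be $*$ with probability $\delta$ and uniform in $\F_2^d$ otherwise, so that $\E f_s=\delta$.

Take $k$ LPN samples with noise rate $\nu=d^{-1/2}$, where $1\le k\le n$. Multiply this system of equations by a uniform invertible $k\times k$ matrix over $\F_2$. The new left-hand sides are uniform and independent of the new noise vector. That vector is zero with probability $(1-\nu)^k$, and is otherwise uniform among nonzero vectors. This is exactly the history of a user who guesses all $k$ labels with probability
\[
\frac{1-(1-\nu)^k}{1-2^{-k}}\le2n\nu
\]
and is attentive otherwise. By replacing the labels with fair coins at random, we can obtain any probability of guessing between $2n\nu$ and $1$.

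To simulate a user, first draw the positions of the comparisons $*$ and the labels on them. This does not require $s$. If there are $l$ such positions, the conditional probability that the user is casual is at least $(1-q)2^{-l}$. This is at least $2n\nu$ when $n\le\frac13\log_2d$ and $d$ is large. It is also at least $2n\nu$ when $\delta=0$ and $n\le(1-q)\sqrt d/2$, since then $l=0$. In either case, the previous paragraph generates the remaining $n-l$ labeled comparisons with exactly the right conditional law.

A learner with error at most $(1-\delta)/10$ returns a $\pm1$-valued $g$ that agrees with $f_s$ on at least $9/10$ of $\F_2^d$. For uniform $a$ and the $i$th basis vector $\mathbf e_i$, the product $g(a)g(a+\mathbf e_i)$ then equals $(-1)^{s_i}$ with probability at least $4/5$. Majority votes recover $s$ in polynomial time, contradicting the hypothesis. \qed

\end{document}
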